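# Return Probabilities and the Test Error of Distributed Random Reshuffling over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents, each holding $m$ i.i.d. samples from a common distribution, that run distributed random reshuffling (D-RR) or distributed SGD with replacement (DSGD). The mixing matrix $W$ is fixed and doubly stochastic, and the stepsizes are deterministic and at most $1/L$. The losses are $L$-smooth and may be nonconvex, their gradients have bounded variance, and the population risk is convex. We show that worst-case overfitting in high dimension is controlled by the rate at which the return probabilities $(W^k)_{ii}$ decay. For constant stepsizes, this rate gives an upper bound on the test error for every $W$, and a lower bound for every lazy $W$ in long runs. Symmetry forces the rate to be almost zero. As a result, for $n\ge m$, the best worst-case test error over all symmetric matrices and stepsize schedules is $1/m$ for D-RR and $1/\sqrt m$ for DSGD, up to logarithms of $m$, $n$ and the number of rounds. This includes the complete graph. In contrast, on a ring whose weights are tilted in one direction by $\sqrt{m/n}$, both algorithms attain the minimax rate $1/\sqrt{mn}$ in polynomially many rounds.

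## I. Introduction

We study a group of agents $[n]=\{1,\dots,n\}$ that communicate over a network in order to solve

$$\min_{x\in\mathbb R^p}\ F(x):=\mathbb E_{z\sim\mathcal D}\,f(x;z).\tag{1}$$

Agent $i$ has only a private dataset $z_{i,1},\dots,z_{i,m}$, and all $mn$ samples are drawn independently from $\mathcal D$. We call $F(x)-\min F$ the *test error* of $x$.

Huang, Li, Milzarek, Pu and Qiu [1] introduced D-RR, in which every agent sweeps through a new permutation of its data in each epoch and mixes with its neighbors after each step. They showed that it approaches the behavior of centralized reshuffling on the training objective. They also left open when it improves on DSGD in test performance.

Test performance is also the reason for cooperating in the first place. A lone agent can reach error of order $1/\sqrt m$, whereas the pooled data allow $1/\sqrt{mn}$. This leads to the following question:

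*On which networks do D-RR and DSGD turn more agents into a smaller test error?*

We address it for a convex population risk with smooth, possibly nonconvex losses. The answer differs from the usual picture, in which the complete graph is the ideal and other networks approximate it. When $n$ is much larger than $m$, every symmetric mixing matrix is far from optimal in the worst case, while a slightly asymmetric ring is optimal.

### A. Related Work

The training error of distributed reshuffling is analyzed in [1]. Improved rates with gradient tracking and exact diffusion appear in [2], and tight bounds with a server in [3]. Liu [4] proves that centralized reshuffling dominates SGD for smooth convex optimization. None of these works bounds the test error, and [1], [2] assume symmetric mixing.

Generalization of gradient methods is usually studied through stability [5], [6]. Richards and Rebeschini [7] and Le Bars et al. [8] propagate a perturbation through powers of the mixing matrix and obtain generalization bounds that do not depend on the graph. Nikolakakis et al. [9] extend the classical bounds to all data-independent batch schedules. Our upper bound uses the same replace-one-sample method, but charges an agent only for the part of the perturbation that comes back to it.

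Learning with losses that are convex only in expectation is studied in [10], [11]. For nonsmooth convex losses, Koren et al. [11] show that SGD with replacement can attain the optimal test error, and Vansover-Hager et al. [12] show that further passes can overfit. Our hard instances borrow two devices from this literature: storing past samples in the iterate [11], [12], and Feldman's nearly orthogonal codewords [13].

To our knowledge, the role of the return rate in overfitting and the separation between symmetric and asymmetric mixing are new. Table I summarizes the rates.

| | Every symmetric $W$ | Complete graph | Tilted ring | Any algorithm |
|---|---|---|---|---|
| DSGD | $\Omega(1/(\Lambda\sqrt m))$ | $O(1/\sqrt m)$ | $O(1/\sqrt{mn})$ | $\Omega(1/\sqrt{mn})$ |
| D-RR | $\Omega(1/m)$ | $O(1/m)$ | $O(1/\sqrt{mn})$ | $\Omega(1/\sqrt{mn})$ |
| Result | Theorem 4 | Proposition 1 | Theorem 2 | Classical (Remark 1) |

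*Table I. Worst-case test error in units of $LR^2$ under Assumption 2, for $\nu=L$, $\sigma=LR$ and $n\ge m\ge\Lambda^2$. Here $\Lambda=O(\log(2mnK))$, and $K$ is the number of rounds.*

### B. Main Contributions

Let $\lambda_K$ be the largest number such that $(W^k)_{ii}\le e^{-\lambda_Kk}$ for all $i$ and $k\le K$. Let $\nu$ bound the negative curvature of the losses.

First, we identify $\lambda_K/\nu$ as the scale of constant stepsize at which overfitting begins. Below this scale, a smallness condition on the stepsize yields a test error bound for every $W$ (Theorem 1). For lazy $W$, a stepsize above a constant multiple of $\lambda_{K/8}/\nu$, plus explicit correction terms, makes the worst-case error at least $LR^2$ (Theorem 3). Corollary 1 combines the two bounds. The spectral gap appears in neither.

Second, we prove a barrier for all symmetric matrices (Theorem 4). It holds for every deterministic stepsize schedule in $[0,1/L]$ and every convex combination of the network averages, even one selected with knowledge of $F$. For bounded $m$ and $\nu=L$, the worst-case error decreases at most polylogarithmically in $nK$.

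Third, we show that the barrier disappears when only the weights are changed (Theorem 2). For $n\ge m$ and $\sigma\asymp LR$, both algorithms are minimax optimal on a tilted ring.

These results answer the question of [1] in the regime of Table I. Over symmetric networks, the best error of D-RR is smaller than that of DSGD by a factor $\sqrt m$, up to a logarithm. On the tilted ring the two have the same order.

The lower bounds concern the unprojected algorithms. Their instances have dimension polynomial in $m$, $n$, $K$ and $1+LR/\sigma$, and may depend on $W$ and the stepsizes.

### C. Notation

The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive absolute constants. Agent $i$ holds $x_i^k$ at round $k$, and

$$\bar x^k=\frac1n\sum_ix_i^k,\qquad \hat x=\frac1K\sum_{k<K}\bar x^k.$$

With the constants of Assumption 2, we put $S=\sigma+LR$ and, when $\sigma>0$,

$$P=\lceil100\,mnK(1+LR/\sigma)\rceil,\qquad\Lambda=\log P.$$

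### D. Organization

Section II gives the algorithms and roadmaps for the analysis. Sections III and IV contain the upper and lower bounds, and Section V concludes. The supporting results are proved in the appendices.

## II. The Algorithms and the Return Rate

**Assumption 1.** The matrix $W=[w_{ij}]$ is nonnegative and doubly stochastic.

We call $W$ *lazy* if $w_{ii}\ge1/2$ for all $i$. It has *group size* $b$ if $W=W_0\otimes\frac1b\mathbf 1\mathbf 1^\top$ for a doubly stochastic $W_0$. Every $W$ has group size $1$, and the complete graph $\frac1n\mathbf1\mathbf1^\top$ has group size $n$.

**Assumption 2.**

1. Each $f(\cdot;z)$ has an $L$-Lipschitz gradient, and $f(\cdot;z)+\frac\nu2\|\cdot\|^2$ is convex, where $0\le\nu\le L$.
2. $F$ is convex and attains its minimum $F^*$ at a point $x^*$ with $\|x^*\|\le R$.
3. $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

For $\nu=L$, the first condition is just smoothness.

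### A. Algorithms

Starting from $x_i^0=0$, both algorithms perform

$$x_i^{k+1}=\sum_jw_{ij}\big(x_j^k-\alpha_k\nabla f(x_j^k;\zeta_j^k)\big),\qquad\zeta_j^k=z_{j,\xi_j^k},\qquad 0\le k<K,\tag{2}$$

with deterministic stepsizes $\alpha_k\in[0,1/L]$. The indices $\xi_j^k\in[m]$ are independent of the data and independent across agents.

- In **D-RR**, rounds are divided into epochs of length $m$. In each epoch, each agent uses an independent uniform permutation of $[m]$.
- In **DSGD**, all indices are independent and uniform.

**Definition 1 (Return rate).** Let $p_k=\max_i(W^k)_{ii}$. The return rate and, for a constant stepsize $\alpha$, the amplified return sum are

$$\lambda_K=\min_{1\le k\le K}\frac1k\log\frac1{p_k},\qquad G=\sum_{k=1}^K(1+\alpha\nu)^kp_k.$$

If $W$ is symmetric and $k$ is even, then

$$(W^k)_{ii}=\sum_j\big((W^{k/2})_{ij}\big)^2\ge\frac1n.\tag{3}$$

Thus $\lambda_K\le2\log(n)/K$ for every symmetric $W$ and $K\ge2$.

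### B. Roadmap: Upper Bounds

A gradient at agent $i$ is biased only because $x_i^k$ may already depend on the sample being used. An earlier use of that sample creates a perturbation that grows by at most $1+\alpha\nu$ per round. After $k$ rounds, a fraction $(W^k)_{ii}$ of it is back at agent $i$. The bias is therefore governed by $G$.

On a ring with drift, the perturbation may grow, but it is carried away from the agent that created it. This resembles the distinction between convective and absolute instability in fluid mechanics [14].

### C. Roadmap: Lower Bounds

We build a loss with three parts, none of which affects the population risk.

1. Each sample leaves a small mark in the iterate.
2. The set $A$ of marks visible to an agent starts a tiny displacement in a direction assigned to $A$.
3. Every sample in $A$ has negative curvature in that direction.

The agents on a typical closed walk from an agent $o$ can both send their marks to $o$ and later amplify the displacement. If this amplification exceeds the inverse return probability by enough, the displacement becomes large.

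## III. Test Error Analysis: Upper Bounds

In this section $\alpha_k=\alpha\in(0,1/L]$. We write

$$H_k=\frac1n\sum_i\mathbb E\|x_i^k-x^*\|^2,\qquad\Delta_k=\frac1n\sum_i\mathbb EF(x_i^k)-F^*.$$

By convexity, $\mathbb EF(\hat x)-F^*\le\frac1K\sum_{k<K}\Delta_k$.

### A. Supporting Lemmas

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $W$ have group size $b$. Put $V=\sigma^2+L^2\max_{k\le K}H_k$. Let $m_k=m$ for DSGD and $m_k=m-(k\bmod m)$ for D-RR. Then, for $k<K$,

$$H_{k+1}\le H_k-2\alpha\Delta_k+\frac{\alpha^2\sigma^2}b+\frac{49\alpha^2GV}{\sqrt{m\,m_k}}.$$

For D-RR and $k<m$, the last term can be dropped.

*Proof.* See Appendix A-A. ∎

The *tilted ring* has $N$ groups of size $b$, with $n=Nb$. Its matrix $W_0$ is the transition matrix of the walk on $\mathbb Z/N\mathbb Z$ with steps $0,+1,-1$ of probabilities

$$1-\gamma,\qquad\gamma(1+\beta)/2,\qquad\gamma(1-\beta)/2.$$

We call $\beta$ the tilt.

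**Lemma 2.** On the tilted ring, let $1/N\le\beta\le1$, $K\ge N/\beta$ and $\gamma=N/(4\beta K)$. If $\alpha\nu K\le\beta N/16$, then $G\le16K/n$.

*Proof.* See Appendix A-B. ∎

For comparison, the complete graph has $G=K/n$ when $\nu=0$, but its $G$ grows exponentially in $\alpha\nu K$.

### B. Main Results: Upper Bounds

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $W$ have group size $b$. If $\alpha\le1/L$ and $200\alpha^2L^2KG\le m$, then both D-RR and DSGD satisfy

$$\mathbb EF(\hat x)-F^*\le\frac1K\sum_{k<K}\Delta_k\le\frac{R^2}{\alpha K}+\alpha\sigma^2\Big(\frac1b+\frac{98G}m\Big).$$

*Proof.* The numbers $1/\sqrt{mm_k}$ are nondecreasing within an epoch and have epoch average at most $2/m$. Hence their sum over $k<K$ is at most $2K/m$.

Put $B=R^2+\alpha^2K\sigma^2(1/b+98G/m)$. Summing Lemma 1 gives, for every $k'\le K$,

$$H_{k'}+2\alpha\sum_{k<k'}\Delta_k\le B+\tfrac12\max_{k\le K}H_k.$$

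It follows that $\max_kH_k\le2B$, and then that $\alpha\sum_{k<K}\Delta_k\le B$. ∎

**Theorem 2.** Let Assumption 2 hold. Consider the tilted ring with $1/N\le\beta\le1$, $K\ge N\max\{m,1/\beta\}$ and $\gamma=N/(4\beta K)$. Take $\alpha=t/K$, where

$$t=\min\Big\{\frac{\beta N}{16L},\ \frac{R\sqrt{mn}}{60S}\Big\}.$$

Then both D-RR and DSGD satisfy

$$\mathbb EF(\hat x)-F^*\le\frac{16LR^2}{\beta N}+\frac{90(\sigma+LR)R}{\sqrt{mn}}.$$

*Proof.* We have $\alpha\le1/L$, and Lemma 2 gives $G\le16K/n$. Hence

$$200\alpha^2L^2KG\le3200L^2t^2/n\le m.$$

Since $Kb\ge mn$, Theorem 1 bounds the error by $R^2/t+1569\sigma^2t/(mn)$. Substituting $t$ finishes the proof. ∎

**Remark 1.** The rate $\sigma R/\sqrt{mn}$ cannot be improved by any algorithm when $0<\sigma\le LR\sqrt{mn}$. The classical example is $f(x;z)=\frac\mu2(x-z)^2$, with $\mu=\sigma/(R\sqrt{mn})$ and $z\sim\mathcal N(\pm R,\sigma^2/\mu^2)$. For a uniformly random sign, every estimator gets the sign wrong with probability at least $0.15$, and then incurs error at least $\mu R^2/2$.

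**Remark 2.** For $\sigma\asymp LR$, Theorem 2 is therefore optimal once $\beta N\ge\sqrt{mn}$. When $n\ge m$, this holds on an ordinary ring ($b=1$) with tilt $\beta=\sqrt{m/n}$. It also holds with $\beta=1$ and $N=\sqrt{mn}$, if this is an integer dividing $n$, and then $K=m\sqrt{mn}$ rounds suffice.

Passing a single model once through all the data also attains this rate, in $mn$ sequential steps. Theorem 2 obtains it from the unchanged iteration (2), although every agent makes at least $N$ epochs' worth of gradient evaluations on its own data.

**Proposition 1.** Let Assumption 2 hold with $\sigma\le LR$, let $n\ge m$, and use the complete graph with $\alpha=1/L$. The expected test error of $\hat x$ is at most $2LR^2/m$ for D-RR with $K=m$. It is at most $CLR^2/\sqrt m$ for DSGD with $K=\lfloor\sqrt m\rfloor$.

*Proof.* See Appendix A-C. The first claim is the standard bound for one-pass minibatch SGD. ∎

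## IV. Test Error Analysis: Lower Bounds

Throughout this section Assumption 1 holds and $\nu,\sigma>0$. A *problem* is a pair $(f,\mathcal D)$ satisfying Assumption 2. All problems below have dimension at most $34P^9$.

### A. Supporting Lemmas

Call round $k$ *active* if $\alpha_k\ge1/(LK)$.

**Lemma 3.** Fix an agent $o$, a number $\kappa\in(0,1]$, an active round $s$, and integers $1\le h\le K-s$ and $1\le q\le\lceil m/16\rceil$. Let $I$ be a set of rounds strictly between $s$ and $s+h$. Suppose that:

1. $(W^h)_{oo}\ge\kappa$.
2. For each $r\in I$, there is a set $\mathcal R_r$ of $q$ active rounds $s'\le r-h$ with $(W^{r-h-s'})_{oo}\ge\kappa$. For D-RR, these rounds belong to epochs earlier than that of $s$.
3. $q\nu\sum_{r\in I}\alpha_r\ge6400\,m\log(P/\kappa)$.

Then there is a problem with $x^*=0$ and dimension at most $33P^9$ for which the following holds with probability at least $3/4$. Every convex combination $x$ of $\bar x^0,\dots,\bar x^K$ that puts weight at least $1/4$ on the rounds $k\ge s+h$ satisfies $F(x)-F^*\ge LR^2$.

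*Proof.* See Appendix B-A. ∎

**Lemma 4.** If $W$ is lazy, then for all agents $o$ and integers $h\ge1$, $l\ge0$,

$$(W^{h+l})_{oo}\ge\big((W^h)_{oo}\big)^2e^{-2l^2/h}.$$

*Proof.* See Appendix B-B. ∎

### B. Main Results: Lower Bounds

**Theorem 3.** Let $W$ be lazy, let $K=mT$ with an integer $T\ge32$, and let $\alpha_k=\alpha\le1/L$. Suppose that, for a sufficiently large absolute constant $C$,

$$\alpha\nu\ge C\Big(\lambda_{K/8}+\frac\Lambda K+\frac1{T^2}\Big).\tag{4}$$

Then, for each of D-RR and DSGD, there is a problem on which, with probability at least $3/4$, the test error is at least $LR^2$ at $\hat x$ and at every $\bar x^k$ with $K/2\le k\le K$.

*Proof.* Write $\lambda=\lambda_{K/8}$. Choose $o$ and $k_0\le K/8$ with $(W^{k_0})_{oo}=e^{-\lambda k_0}$. Let $h$ be the largest multiple of $k_0$ not exceeding $K/8$. Then $h>K/16\ge2m$ and $(W^h)_{oo}\ge e^{-\lambda h}$. By Lemma 4,

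$$(W^{h+l})_{oo}\ge\kappa:=\exp(-2\lambda h-2m^2/h)\qquad(0\le l\le m).$$

We apply Lemma 3 with $s=3h$, $q=\lceil m/16\rceil$, $I=\{s+1,\dots,s+h-1\}$ and

$$\mathcal R_r=\{r-2h-l:\ 0\le l<q\}.$$

All rounds are active by (4). The rounds in $\mathcal R_r$ lie in $[0,s-m)$, so they precede the epoch of $s$. This verifies the first two conditions.

For the third, we have $(q/m)\nu\sum_{r\in I}\alpha\ge\alpha\nu h/32$, while

$$\frac{\log(P/\kappa)}h\le\frac{16\Lambda}K+2\lambda+\frac{512}{T^2}.$$

So the third condition follows from (4). Since $s+h\le K/2$, Lemma 3 gives the claim. ∎

**Corollary 1.** Let $W$ be lazy with $\lambda_K>0$, and let $K=mT$ with an integer $T\ge\max\{32,m\}$. For either algorithm, let $\mathcal E$ be the infimum over constant $\alpha\in(0,1/L]$ of the supremum over problems of $\mathbb EF(\hat x)-F^*$. Then

$$\frac{c\,\nu R^2}{K\lambda_{K/8}+\Lambda}\ \le\ \mathcal E\ \le\ C\Big(\frac{\nu R^2}{K\lambda_K}+\frac{SR}{\sqrt{mK\lambda_K}}+\frac{SR}{\sqrt K}\Big).$$

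*Proof.* If $\alpha\nu\le\lambda_K/2$, then $G\le\sum_{k\ge1}e^{-\lambda_Kk/2}\le2/\lambda_K$. The upper bound follows from Theorem 1 with $b=1$ and

$$\alpha=\min\Big\{\frac{\lambda_K}{2\nu},\ \frac R{20S}\sqrt{\frac{m\lambda_K}K},\ \frac R{S\sqrt K}\Big\}.$$

For the lower bound, Theorem 3 handles every $\alpha$ satisfying (4). Otherwise, since $T^{-2}\le1/K$, we have $\alpha K\le\bar t:=2C(K\lambda_{K/8}+\Lambda)/\nu$. Take the noiseless loss $\frac\mu2(x-R)^2$ with $\mu=1/(2\bar t)\le L$. All its iterates are at most $R/2$, so the error is at least $\mu R^2/8$. ∎

**Remark 3.** Let $\nu=L$ and $\sigma\le LR$. The two bounds match, giving $\mathcal E\asymp LR^2/(K\lambda_K)$, whenever $\Lambda\le K\lambda_K\le m$ and $\lambda_{K/8}=O(\lambda_K)$. We do not claim that they match for all networks.

**Theorem 4.** Let $W$ be symmetric, let $K\ge1$, and let $\alpha_0,\dots,\alpha_{K-1}\in[0,1/L]$ be arbitrary deterministic stepsizes. For each algorithm, there is a problem on which, with probability at least $3/4$, every $x\in\operatorname{conv}\{\bar x^0,\dots,\bar x^K\}$ satisfies

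$$F(x)-F^*\ge cR^2\cdot\begin{cases}\min\Big\{\dfrac Lm,\ \dfrac\nu{\Lambda^2}\Big\}&\text{for D-RR},\\[3mm]\min\Big\{\dfrac1\Lambda\sqrt{\dfrac{\nu L}m},\ \dfrac\nu{\Lambda^2}\Big\}&\text{for DSGD}.\end{cases}$$

*Proof.* Rescale so that $L=R=1$. Let $m'=m$ for D-RR and $m'=0$ for DSGD. For an integer $1\le q\le\lceil m/16\rceil$ to be chosen, set

$$\tau=2\cdot10^5\Big(\frac{m\Lambda^2}{q\nu}+q+m'\Big),\qquad t_k=\sum_{r<k}\alpha_r.$$

We prove the lower bound $1/(32\tau)$.

**Step 1: A slow coordinate.** Use one coordinate with loss $\frac\mu2(x-1)^2$, where $\mu=1/(4\tau)$. At round $k$ it lies in $[0,\min\{1,\mu t_k\}]$. If $t_K<\tau$, this coordinate alone proves the claim. Otherwise, let $k^*$ be the first index with $t_{k^*}\ge\tau$.

**Step 2: Choosing the rounds.** For each parity $e\in\{0,1\}$, let $k_e$ be the round following the $q$-th active round of parity $e$. For D-RR, round $k_e$ up to a multiple of $m$. Put $k_e=\infty$ if there are fewer than $q$ such rounds.

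Inactive rounds have total stepsize at most $1$. At most $q+m'$ active rounds of parity $e$ precede $k_e$. Hence the active rounds $r<k^*$ with $r\ge k_e$, where $e$ is the parity of $r$, have total stepsize at least $\tau/2$.

Classify these rounds by $e$ and by the integer $j$ with $2^j\le r-k_e+1<2^{j+1}$. There are at most $2(1+\log_2K)\le3\Lambda$ classes, so one class has total stepsize at least $\tau/(6\Lambda)$. Let $s$ and $s+h$ be its first and last rounds, and let $I$ consist of the others. Then $h$ is even, $h\le s-k_e$, and $\sum_{r\in I}\alpha_r\ge\tau/(12\Lambda)$.

**Step 3: Applying Lemma 3.** Let every $\mathcal R_r$ consist of the first $q$ active rounds of parity $e$. For $r\in I$ and $s'\in\mathcal R_r$, the integer $r-h-s'$ is even and nonnegative. For D-RR, $s'<k_e\le s$ places $s'$ in an earlier epoch than $s$. By (3), the first two conditions of Lemma 3 hold with $\kappa=1/n$ and any $o$. The third holds by the choice of $\tau$, because $\log(P/\kappa)\le2\Lambda$.

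Take the direct sum of the resulting problem and the slow coordinate, and work on the event of Lemma 3. If $x$ puts weight at least $1/4$ on the rounds $k\ge s+h$, its error is at least $1$. Otherwise its slow coordinate is at most $1/2$, since $t_{s+h}<\tau$. Its error is then at least $\mu/8=1/(32\tau)$.

**Step 4: Choosing $q$.** For D-RR, $q=\lceil m/16\rceil$ gives $\tau\le C(\Lambda^2/\nu+m)$. For DSGD, $q=\min\{\lceil m/16\rceil,\lceil\Lambda\sqrt{m/\nu}\rceil\}$ gives $\tau\le C(\Lambda^2/\nu+\Lambda\sqrt{m/\nu})$. ∎

**Remark 4.** In the setting of Table I, a lone agent making one pass has error $O(LR^2/\sqrt m)$. Theorem 4 says that polynomially many agents running DSGD for polynomially many rounds on a symmetric network improve on this by at most a logarithm.

Nonconvexity of the individual losses is essential here. For $\nu=0$, the complete graph has $G=K/n$, and Theorem 1 gives error $O(SR/\sqrt{mn})$ for both algorithms once $K\ge m+\sqrt{mn}$.

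## V. Conclusions

For smooth nonconvex losses with a convex population risk, the decay of return probabilities limits how long D-RR and DSGD can train without overfitting in the worst case. Symmetric mixing keeps these probabilities large, and this caps the benefit of additional agents. Reshuffling improves the cap from $1/\sqrt m$ to $1/m$, up to logarithms, and for $n\ge m$ a small asymmetry in the weights removes it. We have not treated nonconvex population risks or unequal local distributions, and we have not determined the smallest dimension in which the barrier occurs.

## Appendix A. Proofs for the Upper Bounds

### A. Proof of Lemma 1

**Step 1: One round.** Put

$$e(x;z)=\nabla f(x;z)-\nabla F(x),\qquad U(x)=x-\alpha\nabla F(x)-x^*.$$

The map $e(\cdot;z)$ is $2L$-Lipschitz. Since $F$ is convex and $\alpha\le1/L$, the map $U$ is $1$-Lipschitz and

$$\|U(x)\|^2\le\|x-x^*\|^2-2\alpha(F(x)-F^*).\tag{5}$$

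Fix $k$. Agents in the same group have the same iterate. For agent $i$, let $\bar e(x)$ be the average of $e(x;\zeta_j^k)$ over the agents $j$ in its group, and define

$$\Phi_i(x)=\langle e(x;\zeta_i^k),\ \alpha\bar e(x)-2U(x)\rangle.$$

The group average of $\alpha\Phi_i(x)$ equals $\|U(x)-\alpha\bar e(x)\|^2-\|U(x)\|^2$. Doubly stochastic mixing does not increase the mean squared distance to $x^*$. Hence

$$H_{k+1}\le H_k-2\alpha\Delta_k+\frac\alpha n\sum_i\mathbb E\Phi_i(x_i^k).\tag{6}$$

**Step 2: Replacing the current sample.** Let $z'$ be an independent copy of the data. Rerun the first $k$ rounds with the same indices, replacing the single sample $z_{i,\xi_i^k}$ by $z'_{i,\xi_i^k}$. Let $\tilde x$ be the resulting iterate of agent $i$.

Condition on all indices. Then $\tilde x$ has the same law as $x_i^k$. Moreover, $\zeta_i^k$ is independent of $(\tilde x,(\zeta_j^k)_{j\ne i})$. Therefore

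$$\mathbb E\Phi_i(\tilde x)=\frac\alpha b\,\mathbb E\|e(\tilde x;\zeta_i^k)\|^2\le\frac{\alpha\sigma^2}b.\tag{7}$$

The Lipschitz bounds of Step 1 and $\alpha L\le1$ give $|\Phi_i(x_i^k)-\Phi_i(\tilde x)|\le Y\|x_i^k-\tilde x\|$, where

$$Y=2\|\bar e(x^*)\|+4\|e(x^*;\zeta_i^k)\|+8L\|x_i^k-x^*\|+8L\|\tilde x-x^*\|.$$

Each map $x\mapsto x-\alpha\nabla f(x;z)$ is $(1+\alpha\nu)$-Lipschitz. The two runs use different losses in round $s$ only at agent $i$, and only on the event $E_s=\{\xi_i^s=\xi_i^k\}$. Since $W\ge0$, unrolling the vector of distances between the runs yields

$$\|x_i^k-\tilde x\|\le\alpha\sum_{s<k}(1+\alpha\nu)^{k-s}(W^{k-s})_{ii}\,\mathbf 1_{E_s}D_s,\tag{8}$$

where $D_s=\|\nabla f(x_i^s;z_{i,\xi_i^s})-\nabla f(x_i^s;z'_{i,\xi_i^s})\|$.

**Step 3: Repeated indices.** Let $V_{i,s}=\sigma^2+L^2\mathbb E\|x_i^s-x^*\|^2$. Smoothness gives $\mathbb ED_s^2\le8V_{i,s}$.

For D-RR, $E_s$ is empty when $s$ and $k$ lie in the same epoch. In all other cases, $\xi_i^k$ is uniform and independent of $(\xi_i^s,D_s)$. Thus

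$$\mathbb E[\mathbf 1_{E_s}D_s^2]\le8V_{i,s}/m.$$

Let $d^2$ be the conditional expectation of $\|x_i^k-x^*\|^2$ given all indices. It depends only on the indices before round $k$. By Minkowski's inequality, the conditional expectation of $Y^2$ is at most

$$(6\sigma+16Ld)^2\le292(\sigma^2+L^2d^2).$$

Given the indices before round $k$, the event $E_s$ has probability at most $1/m_k$. Hence $\mathbb E[\mathbf 1_{E_s}Y^2]\le292V_{i,k}/m_k$.

Applying Cauchy–Schwarz, first to the expectation and then to the average over $i$, gives

$$\frac1n\sum_i\mathbb E[\mathbf 1_{E_s}D_sY]\le\frac{49V}{\sqrt{mm_k}}.$$

Together with (6)–(8) and $(W^{k-s})_{ii}\le p_{k-s}$, this proves the inequality. In the first epoch of D-RR every $E_s$ is empty, which proves the last claim. ∎

### B. Proof of Lemma 2

Let $X_k$ be the walk on $\mathbb Z$ with the steps of $W_0$ and $X_0=0$. Then $p_k=\mathbb P(X_k\in N\mathbb Z)/b$ for $k\ge1$. Put $\omega=1+\alpha\nu$. The hypothesis says that $\alpha\nu\le\gamma\beta^2/4$.

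The generating function for visits to the origin is

$$\sum_{k\ge0}\omega^k\,\mathbb P(X_k=0)=\big[(1-\omega(1-\gamma))^2-\omega^2\gamma^2(1-\beta^2)\big]^{-1/2},$$

provided that $1-\omega(1-\gamma)$ and the bracket are positive. Here $1-\omega(1-\gamma)=\omega\gamma-\alpha\nu>0$, and the bracket is at least

$$\omega^2\gamma^2\beta^2-2\omega\gamma\alpha\nu\ge\gamma^2\beta^2/2.$$

So the sum is at most $\sqrt2/(\gamma\beta)$. With $1$ in place of $\omega$, it equals $1/(\gamma\beta)$.

Next,

$$\mathbb Ee^{\pm\beta X_1}\le1+\gamma(\cosh\beta-1+\beta\sinh\beta)\le e^{2\gamma\beta^2}.$$

By the maximal inequality for nonnegative supermartingales, the walk reaches $jN$ by time $K$ with probability at most $e^{-\beta|j|N+\beta N/2}$. Once there, it makes $1/(\gamma\beta)$ visits in expectation.

Since $\omega^K\le e^{\beta N/16}$ and $\beta N\ge1$, all $j\ne0$ together contribute at most

$$\frac1{\gamma\beta}\cdot\frac{2e^{-7\beta N/16}}{1-e^{-\beta N}}\le\frac{2.1}{\gamma\beta}.$$

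Hence $G\le4/(b\gamma\beta)=16K/n$. ∎

### C. Proof of Proposition 1

Rescale so that $L=R=\alpha=1$ and $\sigma\le1$. For D-RR, summing Lemma 1 over the first epoch gives error at most $1/m+1/n\le2/m$.

For DSGD, put $\epsilon=K/m$, so that $1/n\le\epsilon\le1$. Condition on the indices and samples drawn before round $k$. The agents' next samples are then independent, and each agent repeats an index with probability at most $\epsilon$.

Split the average noise as $\bar e=e_{\rm new}+e_{\rm old}$, according to whether an index is new. The first part has conditional mean zero and second moment at most $1/n$. Each agent's repeated-index term has second moment at most $\epsilon(2+8H_k)$. Separating the conditional mean and variance of their average, and applying Cauchy–Schwarz to the mean, gives

$$\mathbb E\|e_{\rm old}\|^2\le(\epsilon+1/n)\,\epsilon\,(2+8H_k)\le16\epsilon^2(1+H_k).$$

Expanding $\|U-\bar e\|^2$ and using (5), we obtain

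$$H_{k+1}\le H_k-2\Delta_k+42\epsilon(1+H_k).$$

Since $\epsilon K\le1$, all $H_k$ are $O(1)$. Summing gives $\sum_{k<K}\Delta_k=O(1)$. ∎

## Appendix B. Proofs for the Lower Bounds

### A. Proof of Lemma 3

Rescale so that $L=R=1$. The third condition implies $\nu\ge1/K\ge100/P$. Set

$$M=P^7,\qquad J=P^2,\qquad\theta_0=\frac{\kappa^2}{P^2},\qquad\varepsilon=\frac{\theta_0}P,\qquad\delta=\frac{\varepsilon^3}{15P^2M}=\frac{\kappa^6}{15P^{18}}.$$

**Step 1: The construction.** Let $\mathcal A$ be the family of subsets of $[M]$ of size at most $mn$. Choose unit vectors $v_A\in\mathbb R^{32M}$, $A\in\mathcal A$, with pairwise inner products at most $1/4$. They can be chosen greedily, because a normalized random sign vector violates any one constraint with probability at most $e^{-M}$, and $|\mathcal A|\le2^M$.

The variable is $x=(u,y)$, where $y\in\mathbb R^M$ and $u$ consists of $J$ blocks in $\mathbb R^{32M}$. Assign each $A$ to an independent uniformly random block, denoted $u_{[A]}$. Draw a threshold $\theta$ uniformly from $[\theta_0,2\theta_0]$. These random choices are fixed at the end of the proof.

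We use three scalar functions:

- $\psi$ vanishes on $(-\infty,0]$ and has $\psi'(a)=\min\{a,P\}$ for $a\ge0$.
- $\rho(a)=P\arctan(a/P)$.
- $\chi(a)=6a^5-15a^4+10a^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$, with $|\chi'|\le2$ and $|\chi''|\le6$.

Define

$$\Psi_A(u)=\psi\big(5\langle v_A,u_{[A]}\rangle-4\|u_{[A]}\|\big),$$

$$\varphi_A(y)=\prod_{z\in A}\chi\Big(\frac{y_z-\theta}\varepsilon\Big)\prod_{z\notin A}\chi\Big(\frac{\theta-y_z}\varepsilon\Big),\qquad\Gamma(u,y)=\sum_{A\in\mathcal A}\rho(\langle v_A,u_{[A]}\rangle)\,\varphi_A(y).$$

For $z\in[M]$, put

$$g(x;z)=-\frac{y_z}P-\delta\,\Gamma(u,y)-\frac\nu{20}\sum_{A\ni z}\Psi_A(u).$$

A sample is a special symbol $\star$ with probability $1/P$, and is otherwise uniform on $[M]$. Set

$$g(\cdot;\star)=-\frac{P-1}M\sum_{z\in[M]}g(\cdot;z),\qquad f(x;z)=\frac{\|u\|^2}{4K}+g(x;z).$$

Then $\mathbb Eg\equiv0$. Thus $F(x)=\|u\|^2/(4K)$ is convex and minimized at $0$.

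**Step 2: Assumption 2 holds.** The gradient of $\Psi_A$ is continuous and vanishes outside the cone $\langle v_A,u_{[A]}\rangle>\frac45\|u_{[A]}\|$. Inside this cone, the argument of $\psi$ is at most $\|u_{[A]}\|$, its gradient has norm at most $3$, and its Hessian lies between $-4I/\|u_{[A]}\|$ and $0$. Hence $\|\nabla\Psi_A\|\le3P$, and $-4I\preceq\nabla^2\Psi_A\preceq9I$ almost everywhere.

Cones in the same block are disjoint, since a common point would force $\langle v_A,v_{A'}\rangle>2(4/5)^2-1>1/4$. Therefore any sum $\sum_Ac_A\Psi_A$ has a $9\max_A|c_A|$-Lipschitz gradient.

At each $y$, at most one $\varphi_A$ is nonzero, and the others vanish together with their first two derivatives. The gradient and Hessian of $\Gamma$ thus have norm at most $15PM/\varepsilon^2$. Those of $\delta\Gamma$ have norm at most $\varepsilon/P\le P^{-4}$.

It follows that $g(\cdot;z)$ is $(9\nu/20+P^{-4})$-smooth for $z\in[M]$. In the average over $z\in[M]$, the coefficient of $\Psi_A$ is multiplied by $|A|/M\le mn/M$. So $g(\cdot;\star)$ is $2P^{-3}$-smooth, with gradient norm at most $3P^{-3}$. Every $g$ is therefore $\nu/2$-smooth, and the first part of Assumption 2 holds.

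For fixed $x$, each block has at most one $A$ with $\nabla\Psi_A\ne0$, and a random sample belongs to this $A$ with probability at most $mn/M$. Consequently,

$$\mathbb E\|\nabla g(x;z)\|^2\le3\big(P^{-2}+P^{-8}+9JP^2mn/M\big)+9P^{-7}\le5P^{-2}\le\sigma^2.$$

**Step 3: Reduction to scalar recursions.** With probability at least $0.99$, no sample equals $\star$. On this event, define the following process, started at zero, where $\mathbf e_z$ is a coordinate vector:

$$\begin{aligned}a_{i,A}^{k+1}&=\sum_jw_{ij}\Big[\Big(1-\frac{\alpha_k}{2K}\Big)a_{j,A}^k+\frac{\alpha_k\nu}{20}\mathbf 1_{\{\zeta_j^k\in A\}}\min\{a_{j,A}^k,P\}+\alpha_k\delta\rho'(a_{j,A}^k)\varphi_A(y_j^k)\Big],\\ y_i^{k+1}&=\sum_jw_{ij}\Big[y_j^k+\frac{\alpha_k}P\mathbf e_{\zeta_j^k}+\alpha_k\delta\sum_A\rho(a_{j,A}^k)\nabla\varphi_A(y_j^k)\Big].\end{aligned}\tag{9}$$

All $a_{i,A}^k$ are nonnegative. Call $A$ *seeded* if $\varphi_A(y_j^k)>0$ for some $j$ and $k<K$. At most $nK$ sets are seeded, and $a_{i,A}^k=0$ for all other sets.

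The process (9) does not depend on the block assignment. So the seeded sets occupy distinct blocks, except with probability at most $(nK)^2/J\le10^{-4}$.

When they do, induction shows that (9) describes the algorithm exactly: at agent $i$, the block of a seeded set $A$ equals $a_{i,A}^kv_A$, and all other blocks vanish. Indeed, at a block $av_A$ with $a\ge0$, the gradient of $\Psi_A$ is $\min\{a,P\}v_A$, and every other $\Psi_{A'}$ in that block has zero gradient. Unseeded sets contribute nothing to $\nabla\Gamma$.

**Step 4: Agent $o$ seeds a set.** Define

$$\hat y=\frac1P\sum_{s'<s}\sum_j\alpha_{s'}(W^{s-s'})_{oj}\,\mathbf e_{\zeta_j^{s'}}.$$

The last term in the $y$-recursion has norm at most $\varepsilon/P$, so $\|y_o^s-\hat y\|\le\varepsilon$.

The vector $\hat y$ is independent of $\theta$ and has at most $mn$ nonzero entries. Except with probability at most $4mn\varepsilon/\theta_0\le0.04$, all its entries are at distance at least $2\varepsilon$ from $\theta$. In that case the set

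$$A=\{z:\hat y_z>\theta\}$$

satisfies $\varphi_A(y_o^s)=1$. We keep this $A$ from now on.

For $r\in I$, let

$$\mathcal V_r=\{j:(W^{s+h-r})_{oj}\ge\kappa/2\},\qquad Q_{j,r}=\{\xi_j^{s'}:s'\in\mathcal R_r\}.$$

If $j\in\mathcal V_r$ and $s'\in\mathcal R_r$, then

$$(W^{s-s'})_{oj}\ge(W^{r-h-s'})_{oo}(W^{s+h-r})_{oj}\ge\kappa^2/2.$$

The entry of $\hat y$ at $\zeta_j^{s'}$ is then at least $\kappa^2/(2KP)>\theta$. We conclude that

$$j\in\mathcal V_r\ \text{ and }\ \xi_j^r\in Q_{j,r}\quad\Longrightarrow\quad\zeta_j^r\in A.\tag{10}$$

**Step 5: Growth along closed walks.** Give each path $j_s=o,j_{s+1},\dots,j_{s+h}=o$ the probability $\prod_rw_{j_{r+1}j_r}/(W^h)_{oo}$. The law of $j_r$ is

$$\pi_r(j)=\frac{(W^{s+h-r})_{oj}(W^{r-s})_{jo}}{(W^h)_{oo}}.$$

The columns of $W^{r-s}$ sum to one, so $\pi_r(\mathcal V_r)\ge1/2$. Put

$$c_{j,r}=\frac{\pi_r(j)\alpha_r\nu}{40},\qquad Z=\sum_{r\in I}\sum_{j\in\mathcal V_r}c_{j,r}\mathbf 1_{\{\xi_j^r\in Q_{j,r}\}}.$$

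Suppose that $a_{j,A}^r\le P$ for all $j$ and $r\le s+h$. Then $\rho'\ge1/2$ at these values, so round $s$ adds at least $\delta/(2K)$ at agent $o$ before mixing. In each later round $r<s+h$, agent $j$ multiplies its value by at least

$$\Big(1-\frac1{2K}\Big)\exp\Big(\frac{\alpha_r\nu}{40}\mathbf 1_{\{\zeta_j^r\in A\}}\Big).$$

Expand (9) over paths, and apply Jensen's inequality and (10). This gives

$$a_{o,A}^{s+h}\ge\frac\delta{4K}(W^h)_{oo}\,e^Z\ge\kappa^7P^{-19}e^Z.$$

Hence, whenever $Z\ge20\log(P/\kappa)$, some $a_{j,A}^r$ with $r\le s+h$ is at least $P$.

**Step 6: $Z$ is large.** Two different rounds draw the same index with probability at most $1/m$. Thus

$$\mathbb E[q-|Q_{j,r}|]\le\frac{q(q-1)}{2m}\le\frac q{32}.$$

The coefficients $c_{j,r}$ are deterministic. By Markov's inequality, with probability at least $15/16$,

$$\bar Z:=\sum_{r\in I}\sum_{j\in\mathcal V_r}c_{j,r}\frac{|Q_{j,r}|}m\ge\frac q{2m}\cdot\frac\nu{80}\sum_{r\in I}\alpha_r\ge40\log(P/\kappa).$$

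Condition on the indices before round $s$ for DSGD, and on the epochs before that of $s$ for D-RR. This fixes all $Q_{j,r}$, and $Z$ has conditional mean $\bar Z$.

Its conditional variance is at most $2\bar Z$. For DSGD, this follows from independence and $c_{j,r}\le1$. For D-RR, different agents and epochs are independent, and we use Hoeffding's variance formula [15]. For a uniform permutation $\xi$ of $[m]$ with $m\ge2$ and any real array $(d_{rl})$, it implies

$$\operatorname{Var}\sum_rd_{r,\xi(r)}\le\frac1{m-1}\sum_{r,l}d_{rl}^2.$$

For $m=1$ the variance is zero. By Chebyshev's inequality, $Z\ge\bar Z/2$ except with conditional probability at most $8/\bar Z\le0.05$.

**Step 7: Conclusion.** The failure probabilities in Steps 3, 4 and 6 add up to less than $1/4$. By averaging, we can fix the block assignment and $\theta$ so that the success probability is at least $3/4$.

On the success event, $\sum_ia_{i,A}^r\ge P$ for some $r\le s+h$. By (9) and double stochasticity, each round preserves at least a fraction $1-1/(2K)$ of this sum. It is therefore at least $P/2$ for all $k\in[s+h,K]$, and it is nonnegative at all other rounds.

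A convex combination with weight at least $1/4$ on $[s+h,K]$ thus has $\|u\|\ge P/(8n)\ge12K$. Its test error $\|u\|^2/(4K)$ is at least $1$. ∎

### B. Proof of Lemma 4

Write $W=(I+W')/2$, where $W'$ is stochastic. Let $b_h(j)=2^{-h}\binom hj$ and $d_j=(W'^j)_{oo}\in[0,1]$. Then $(W^h)_{oo}=\sum_jb_h(j)d_j$, and Cauchy–Schwarz gives

$$\big((W^h)_{oo}\big)^2\le(W^{h+l})_{oo}\sum_{j=0}^h\frac{b_h(j)^2}{b_{h+l}(j)}.$$

With $\vartheta=\sum_{v=1}^l(h+v)^{-1}\le l/h$, we have

$$\frac{b_h(j)}{b_{h+l}(j)}=\prod_{v=1}^l\Big(1+\frac{h-2j+v}{h+v}\Big)\le e^{\vartheta(h-2j)+l^2/h}.$$

The last sum is therefore at most $(\cosh\vartheta)^he^{l^2/h}\le e^{2l^2/h}$. ∎
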